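# The Condition Number Returns: Sharp Descent Thresholds and Non-Convergence for SDS-LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

SDS-LoRA backpropagates through detached orthonormal bases of its two low-rank factors. Its convergence guarantee does not involve the condition number $\kappa$ of the factors, but it assumes that refreshing the bases has a negligible effect. We determine how much of the guarantee survives without this assumption, for plain gradient steps.

With positive-diagonal QR bases refreshed after every step, a uniform descent guarantee holds exactly for $\kappa$ below a threshold $\kappa_r$ that depends on the rank $r$. We prove that $\kappa_2=3$ and that $\kappa_r=1+(\pi^2/2+o(1))/\ln r$ as $r\to\infty$. For $r\ge2$, polar bases raise the threshold to at least $5$. No rule that computes each basis from its own current factor, and is differentiable on a dense set, can raise it above $7+4\sqrt3$.

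The failure can also be permanent. For every $r\ge2$ and $\kappa_0>3$, we construct a smooth, strongly convex loss and an initial state of the prescribed form from which SDS-LoRA never approaches the minimum, under any schedule of sufficiently small steps. Throughout the run, $\kappa\le\kappa_0$ and both factor subspaces capture the entire gradient.

## 1 Introduction

Low-Rank Adaptation (LoRA) [2] trains a weight update of the form $BA$. The gradient of each factor is scaled by the singular values of the other, which slows training when the factors are ill-conditioned. Oh, Baik and Lee [1] proposed SDS-LoRA to remove this scaling. It uses the update $Q_BA+BQ_A^\top$, where $Q_A$ and $Q_B$ are orthonormal bases obtained from the factors by QR decomposition. The bases are held constant during backpropagation and refreshed afterwards.

For a $\beta$-smooth loss with Polyak–Łojasiewicz (PL) constant $\mu$, they derive the contraction factors
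$$1-\frac{\mu\alpha}{2\beta\kappa^4}\quad\text{(LoRA)},\qquad 1-\frac{\mu\alpha}{2\beta}\quad\text{(SDS-LoRA)},$$
where $\alpha\in[0,2]$ measures how much of the gradient the factor subspaces capture. The second bound assumes that the residual caused by refreshing the bases vanishes. The authors support this assumption with measurements and list the absence of a proof as a limitation.

In this paper, we ask how far the bound can be made unconditional. Small steps do not help by themselves, because the residual and the intended update are both of first order in the step size. The residual also contains the inverses of the triangular QR factors, so it reintroduces the condition number. In rank two it can reverse the update as soon as $\kappa>3$. At large rank it can do so when $\kappa=1+O(1/\log r)$, a range in which LoRA's penalty $\kappa^4$ is only $1+o(1)$.

Our contributions, all for plain gradient steps and $r\ge2$, are as follows:

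- We find the descent threshold of SDS-LoRA with positive-diagonal QR bases refreshed at every step, exactly in rank two and with the sharp constant at large rank (Theorem 3.2).
- We show that every densely differentiable rule that computes each basis from its own factor has ascent states once $\kappa>7+4\sqrt3$. Polar bases guarantee descent for $\kappa<5$ in every rank (Theorem 3.3).
- Below the QR and polar thresholds, we prove a contraction bound for small steps with no assumption on the residual (Proposition 3.4).
- For every $\kappa_0>3$, we construct a strongly convex problem on which SDS-LoRA with small steps and bounded refresh intervals never converges to the minimum, although $\alpha=2$ and $\kappa\le\kappa_0$ throughout (Theorem 3.5).

## 2 Related Work

**Conditioning in Low-Rank Training.** Scaled gradient descent [3] and its LoRA counterpart [4] remove the influence of the singular values by preconditioning the factor gradients. Castin et al. [5] study the conditioning of balanced LoRA minimizers. Wang et al. [6] show that stochastic LoRA can diverge in expectation under finite-variance noise. Our counterexample uses exact gradients and arbitrarily small steps. We know of no earlier convergence guarantee or counterexample for SDS-LoRA that accounts for the refresh.

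**Moving Bases.** Dynamical low-rank approximation [7] transports its bases along the trajectory instead of recomputing them. This avoids the obstruction proved here, as we explain in Section 3.3.

**Matrix Analysis and Dynamics.** The logarithmic sensitivity of the Cholesky factor in spectral norm is classical [8, 9], and Lemma B.1 adapts Mathias's bound for triangular truncation [10]. For symmetric positive definite matrices, the constant $7+4\sqrt3$ follows from Strang's bound on Jordan products [11]. Our addition is that no factor-dependent rotation of the bases improves it. Oscillation combined with slow drift along a curve of equilibria is studied as Hopf bifurcation without parameters [12]. Our counterexample confines such a drift.

## 3 Main Results

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. We absorb the pretrained weight into the loss $\mathcal L$, and the adapter's scaling constant into the factors and step size.

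A *state* is a pair $A\in\mathbb R^{r\times n}$, $B\in\mathbb R^{m\times r}$ of rank $r\ge2$. Its condition number $\kappa(A,B)$ is the ratio of the largest to the smallest singular value among those of both factors. The columns of $Q_A$ and $Q_B$ are orthonormal bases of the row space of $A$ and the column space of $B$. With $G=\nabla\mathcal L(W)$, SDS-LoRA uses
$$W=Q_BA+BQ_A^\top,\qquad A^+=A-\eta Q_B^\top G,\qquad B^+=B-\eta GQ_A.\tag{1}$$
Its main stage starts from an SVD $U\Sigma V^\top$ of a given warm-up update:
$$A=\tfrac12\Sigma V^\top,\qquad B=\tfrac12U\Sigma,\qquad Q_A=V,\qquad Q_B=U.\tag{2}$$

A *basis rule* is a pair of maps $A\mapsto Q_A$ and $B\mapsto Q_B$, each differentiable on a dense set. Put $X=Q_B^\top B$ and $Y=AQ_A$. These $r\times r$ matrices have the singular values of $B$ and $A$.

- The *QR rule* makes $X$ upper triangular and $Y$ lower triangular, with positive diagonals. This sign convention agrees with (2).
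- The *polar rule* makes $X$ and $Y$ symmetric positive definite.

Except in Theorem 3.5, we take $m,n>r$ and refresh the bases after every step. At a point of differentiability, $W^+=W-\eta\tilde G+o(\eta)$ defines the *effective gradient* $\tilde G$. The part of $G$ visible to the adapter is
$$G_T=Q_BCQ_A^\top+G_1Q_A^\top+Q_BG_2,$$
where $C=Q_B^\top GQ_A$, $G_1=(I-Q_BQ_B^\top)GQ_A$ and $G_2=Q_B^\top G(I-Q_AQ_A^\top)$. The alignment $\alpha$ of [1] is given by $\alpha\|G\|^2=2\|C\|^2+\|G_1\|^2+\|G_2\|^2$.

We define the *descent coefficient* and the *threshold* of a rule by
$$d(\kappa)=\inf\frac{\langle G,\tilde G\rangle}{\|G_T\|^2},\qquad \kappa^*=\inf\{\kappa\ge1:d(\kappa)\le0\}.$$
The first infimum is over points of differentiability with $\kappa(A,B)\le\kappa$ and over gradients with $G_T\neq0$. For the QR rule we write $d_r$ and $\kappa_r$. A vanishing residual would give $d(\kappa)\ge1$ for every $\kappa$.

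### 3.2 The Descent Threshold of QR Bases

We first compute the effective gradient without discarding the refresh. Let $\operatorname{low}$ and $\operatorname{up}$ denote the strictly lower and strictly upper triangular parts.

**Lemma 3.1.** *For any basis rule, at a point of differentiability,*
$$\tilde G=Q_B(2C+\Omega_BY+X\Omega_A)Q_A^\top+G_1(I+X^{-1}Y)Q_A^\top+Q_B(I+XY^{-1})G_2\tag{3}$$
*with skew-symmetric $\Omega_A,\Omega_B$. For the QR rule,*
$$\Omega_B=\operatorname{low}(CX^{-1})-\operatorname{low}(CX^{-1})^\top,\qquad \Omega_A=\operatorname{up}(Y^{-1}C)-\operatorname{up}(Y^{-1}C)^\top.$$
*For the polar rule, $X\Omega_B+\Omega_BX=Y\Omega_A+\Omega_AY=C-C^\top$.*

See Section A for the proof. The terms involving $X$ and $Y$ form the residual. For example, take the QR rule with
$$X=Y=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\quad C=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad G=Q_BCQ_A^\top.\qquad\text{Then }\ \tilde G=(3-\kappa)G.\tag{4}$$
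This example is extremal in rank two. At large rank, a different mechanism acts much earlier.

**Theorem 3.2.** *For the QR rule, the following hold.*

*(a) $\kappa_r\le3$ for every $r\ge2$, and $\kappa_2=3$. For $\kappa\le3$, we have $d_2(\kappa)\ge\min\{1/9,(3-\kappa)/2\}$.*

*(b) For every fixed $\lambda\ge0$,*
$$\lim_{r\to\infty}d_r\Big(1+\frac{\lambda}{\ln r}\Big)=1+\cos\Big(\min\Big\{\frac{2\lambda}{\pi},\pi\Big\}\Big).$$
*Moreover, $\kappa_r=1+(\pi^2/2+o(1))/\ln r$.*

*(c) Suppose that $\kappa>3$, or that $\kappa=1+\lambda/\ln r$ with fixed $\lambda>\pi^2/2$ and $r$ sufficiently large. Then there are a state with $\kappa(A,B)\le\kappa$ and a gradient $G\ne0$ for which $\tilde G$ is a negative multiple of $G$. Such a state is reached from an initialization (2) by finitely many steps with suitable gradients, without the condition number exceeding $\kappa$.*

See Section B for the proof. Part (b) reflects the fact that a nearly orthogonal triangular matrix with positive diagonal can rotate a vector through an angle of about $(\ln\kappa)(\ln r)/\pi$. The rotations of the two factors add in $X^{-1}Y$. When they total $\pi$, the residual cancels the intended update.

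In part (c), every sufficiently small step increases the quadratic loss with identity Hessian and minimizer $W-G$. In our examples this minimizer has rank at most $r$.

### 3.3 Limits of Other Basis Rules

The decay with the rank comes from triangularity and disappears for polar bases. However, no basis rule removes the threshold.

**Theorem 3.3.** *Let $r\ge2$.*

*(a) The polar rule satisfies $d(\kappa)\ge\min\{1,(5-\kappa)/2\}$ for $\kappa\le5$.*

*(b) Every basis rule satisfies $d(\kappa)<0$ for $\kappa>7+4\sqrt3$.*

See Section C for the proof. The best threshold of any basis rule therefore lies between $5$ and $7+4\sqrt3\approx13.93$, in every rank $r\ge2$. Part (b) requires neither continuity nor symmetry of the rule, so it covers pivoting and other sign conventions.

One can escape this limit by treating the bases as additional state. If they are transported in continuous time with $\Omega_A=\Omega_B=0$, the identity $X=Y$ from (2) persists and (3) becomes $\tilde G=2G_T$. This is the known flow of Koch and Lubich [7].

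### 3.4 Convergence Analysis

Below the threshold, the assumption on the residual can be dropped.

**Proposition 3.4.** *Use the QR or polar rule, and suppose that $d(\kappa)>0$. Let $\mathcal L$ be $\beta$-smooth, with $\|G\|^2\ge2\mu(\mathcal L(W)-\mathcal L^*)$ at the current point. Suppose that $\kappa(A,B)\le\kappa$, and let $\sigma$ be the smallest singular value of the factors. There is $c=c(m,n,r,\kappa)>0$ such that every step with $\eta\le c/(\beta+\|G\|/\sigma)$ satisfies*
$$\mathcal L(W^+)-\mathcal L^*\le\Big(1-\frac{\eta\, d(\kappa)\,\mu\alpha}{2}\Big)\big(\mathcal L(W)-\mathcal L^*\big).$$

See Section A for the proof. An occasional ascent step would not by itself prevent convergence. The next result shows that, for $\kappa$ just above $3$, convergence can fail altogether.

**Theorem 3.5.** *Let $m,n\ge r\ge2$, $\kappa_0>3$ and $k\ge1$. There exist*

- *a $C^\infty$, strongly convex loss with Lipschitz gradient, whose minimizer has rank $r$,*
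- *an initial state of the form (2), and*
- *constants $\eta_0,c>0$,*

*with the following property. For every sequence of step sizes in $(0,\eta_0]$, and every schedule that refreshes the QR bases at least once in any $k$ consecutive steps, SDS-LoRA satisfies*
$$\alpha_t=2,\qquad \kappa(A_t,B_t)\le\kappa_0,\qquad \mathcal L(W_t)-\mathcal L^*\ge c\qquad\text{for all }t.$$

See Section D for the proof. The iterates circle the minimizer at a positive distance, which persists as the step size tends to zero. The example satisfies the smoothness, PL and alignment hypotheses of [1], so the assumption on the residual is indispensable. Theorem 3.2(a) and Proposition 3.4 show that $3$ is the exact boundary for a contraction guarantee in rank two.

## 4 Conclusion

Detaching the bases removes the singular values from the backward pass, but refreshing the bases returns them to the weight update. With QR bases, worst-case descent survives only below $\kappa=3$ in rank two, and only below $1+(\pi^2/2+o(1))/\ln r$ at large rank. Polar bases give a threshold that does not decay with the rank and is within a factor of three of the best possible for a basis rule.

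**Limitations.** These are worst-case results for plain gradient steps. They do not dispute the AdamW measurements or benchmark results of [1], and we report no experiments. The large-rank formula is asymptotic in $\ln r$. Theorem 3.3(b) concerns all states, and we do not show that its bad states are reachable under every rule. Theorem 3.5 uses a specially designed loss and a large symmetric initial update, which is not produced by running the warm-up on that loss. Whether permanent failure occurs for $\kappa_r<\kappa\le3$ remains open.

# Appendix

Section A proves Lemma 3.1 and Proposition 3.4. Sections B, C and D prove Theorems 3.2, 3.3 and 3.5, respectively.

## A Proofs of Lemma 3.1 and Proposition 3.4

**Proof of Lemma 3.1.** Differentiate in the direction $\dot A=CQ_A^\top+G_2$, $\dot B=Q_BC+G_1$. From $B=Q_BX$ and $A=YQ_A^\top$ we obtain
$$\dot Q_B=Q_B\Omega_B+G_1X^{-1},\qquad \dot Q_A^\top=\Omega_AQ_A^\top+Y^{-1}G_2,\qquad C=\Omega_BX+\dot X=Y\Omega_A+\dot Y.$$
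Orthonormality makes $\Omega_A$ and $\Omega_B$ skew-symmetric. Substituting into $\tilde G=Q_B\dot A+\dot BQ_A^\top+\dot Q_BA+B\dot Q_A^\top$ gives (3).

For the QR rule, $\dot XX^{-1}$ is upper triangular and $Y^{-1}\dot Y$ is lower triangular. For the polar rule, $\dot X$ and $\dot Y$ are symmetric. These facts give the stated formulas. ∎

For both rules, $\Omega_A$ and $\Omega_B$ depend on $G$ only through $C$. Lower bounds on $d$ therefore reduce to bounds on three quadratic forms:
$$\mathcal Q(C)=\langle C,2C+\Omega_BY+X\Omega_A\rangle,\qquad |v|^2+\langle X^{-\top}v,Yv\rangle,\qquad |v|^2+\langle X^\top v,Y^{-1}v\rangle.\tag{5}$$
We call the first the *core form* and the other two the *side forms*. They are unchanged when $X$ and $Y$ are rescaled by a common positive factor.

**Proof of Proposition 3.4.** The map $(A,B)\mapsto W$ is smooth on states and positively homogeneous of degree one. For small $c$, the factor step has norm at most $\sqrt2\eta\|G_T\|\le\sigma/2$. Rescaling to $\sigma=1$ and using compactness gives
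$$W^+-W=-\eta\tilde G+O(\eta^2\|G_T\|^2/\sigma),\qquad \|W^+-W\|=O(\eta\|G_T\|),$$
with constants depending only on $m,n,r,\kappa$. By smoothness of the loss,
$$\mathcal L(W^+)-\mathcal L(W)\le-\eta\big[d(\kappa)-O(\eta(\beta+\|G\|/\sigma))\big]\|G_T\|^2\le-\tfrac12\eta\, d(\kappa)\|G_T\|^2$$
when $c$ is small. Finally, $\|G_T\|^2\ge\frac\alpha2\|G\|^2\ge\alpha\mu(\mathcal L(W)-\mathcal L^*)$. ∎

## B Proof of Theorem 3.2

**Step 1: the core form in rank two.** Let $\kappa\le3$, and scale the singular values into $[1,\kappa]$. Write
$$X=\begin{pmatrix}x_1&x\\0&x_2\end{pmatrix},\qquad Y=\begin{pmatrix}y_1&0\\y&y_2\end{pmatrix},\qquad C=\begin{pmatrix}a&b\\c&e\end{pmatrix},\qquad t=\frac{y_1}{x_1}.$$
The diagonal entries of $X$ and $Y$ lie in $[1,\kappa]$. Replacing $(X,Y,C)$ by $(Y^\top,X^\top,C^\top)$ preserves $\mathcal Q$, so we may assume $1\le t\le3$. Lemma 3.1 gives
$$\mathcal Q(C)=2\|C\|^2+(c-b)(tc-b/t)-\frac{c}{x_1}\big((y_2-y_1)b+ya\big)-\frac{b}{y_1}\big((x_2-x_1)c+xa\big).$$

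The two singular values of $Y$ differ by $\sqrt{(y_2-y_1)^2+y^2}$, which is at most $\kappa-1$, and similarly for $X$. Use $|c|\sqrt{a^2+b^2}\le\|C\|^2/2$, its analogue with $b$ and $c$ exchanged, and $x_1\ge1$, $y_1\ge t$. The last two terms then total at least $-\frac{\kappa-1}{2}(1+1/t)\|C\|^2$.

With $\Delta=t-1/t\in[0,8/3]$, we also have
$$(c-b)(tc-b/t)+(1-1/t)(b^2+c^2)=(1+\Delta)c^2-\sqrt{\Delta^2+4}\,bc+b^2\ge0,$$
because $\Delta^2\le4\Delta$. Hence $\mathcal Q(C)\ge(1+1/t)\frac{3-\kappa}{2}\|C\|^2\ge\frac{3-\kappa}{2}\|C\|^2$.

**Step 2: the side forms in rank two.** Scale the singular values into $[3^{-1/2},3^{1/2}]$. Each of $X^{-\top},Y,X^\top,Y^{-1}$ has positive real eigenvalues and singular values in this interval.

Identify $\mathbb R^2$ with $\mathbb C$, and write such a map as $Tv=a_+v+a_-\bar v$. Its singular values are $|a_+|\pm|a_-|$, and its eigenvalues are $\operatorname{Re}a_+\pm\sqrt{|a_-|^2-(\operatorname{Im}a_+)^2}$. Thus
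$$\operatorname{Re}a_+>0,\qquad |\operatorname{Im}a_+|\le|a_-|\le\min\{|a_+|/2,\,1/\sqrt3\}.$$
For a unit vector $v$, the number $\zeta=Tv/v$ therefore has $|\arg\zeta|\le\pi/3$ and $|\operatorname{Im}\zeta|\le2/\sqrt3$. For two such maps,
$$\langle Tv,T'v\rangle=\operatorname{Re}\zeta\operatorname{Re}\zeta'+\operatorname{Im}\zeta\operatorname{Im}\zeta'\ge-\tfrac23|\operatorname{Im}\zeta\operatorname{Im}\zeta'|\ge-\tfrac89.$$
Both side forms are at least $|v|^2/9$. Example (4), padded with an identity block in $X,Y$ and zeros in $C$, completes part (a).

For general rank we need the following bound.

**Lemma B.1.** *A triangular matrix $R$ of size at most $r$, with positive diagonal and singular values in $[\kappa^{-1/2},\kappa^{1/2}]$, satisfies*
$$\angle(v,Rv)\le\tfrac12\ln\kappa\,\big(\tfrac2\pi\ln r+3\big)\qquad\text{for every }v\neq0.$$

*Proof.* We may assume that $R$ has size $r$ and, by reversing coordinates, is upper triangular. Write $R^\top R=e^{2S}$ with $S$ symmetric, so that $\|S\|_2\le\frac12\ln\kappa$. Let $R(t)=O(t)e^{tS}$ be the upper Cholesky factor of $e^{2tS}$, where $O(t)$ is orthogonal.

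The upper triangular matrix $\dot RR^{-1}$ has symmetric part $H=OSO^\top$. It therefore equals $H+H^\sharp$, where $H^\sharp_{jk}=\operatorname{sgn}(k-j)H_{jk}$.

For $\theta_l=(2l-1)\pi/r$ and integers $|j|<r$,
$$\operatorname{sgn}j=\frac1r\sum_{l=1}^r\cot(\theta_l/2)\sin(j\theta_l).$$
Indeed, for $j>0$ we have $\cot(\theta/2)\sin j\theta=1+2\sum_{0<i<j}\cos i\theta+\cos j\theta$, and each cosine averages to zero over the $\theta_l$.

The matrix $(\sin((k-j)\theta)H_{jk})_{jk}$ is the imaginary part of a diagonal unitary conjugate of $H$, so its spectral norm is at most $\|H\|_2$. Consequently,
$$\|H^\sharp\|_2\le\frac{\|H\|_2}{r}\sum_l|\cot(\theta_l/2)|\le\frac{4\|H\|_2}{\pi}\sum_{1\le 2l-1<r}\frac1{2l-1}\le\Big(\frac2\pi\ln r+\frac4\pi\Big)\|H\|_2.$$
The direction of $R(t)v$ moves with speed at most $\|\dot RR^{-1}\|_2$. Integrating over $[0,1]$ proves the claim. ∎

**Step 3: a lower bound in every rank.** Let $\kappa\le2$, and scale the singular values into $[\kappa^{-1/2},\kappa^{1/2}]$. Put
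$$\vartheta=\min\{\pi,\ \ln\kappa\,(\tfrac2\pi\ln r+3)\},\qquad \gamma=\cos\vartheta-(\kappa-1).$$
Any two matrices $T,T'$ as in Lemma B.1 satisfy $\langle Tv,T'v\rangle\ge\gamma|v|^2$. Both side forms are thus at least $(1+\gamma)|v|^2$.

For the core form, put $C_L=\operatorname{low}C$, $C_U=\operatorname{up}C$ and $L=\operatorname{low}(CX^{-1})$. Let $X_i,Y_i$ be the leading $i\times i$ blocks. They satisfy the hypotheses of Lemma B.1, since their inverses are the leading blocks of $X^{-1},Y^{-1}$.

If $c_i$ consists of the first $i$ entries of row $i+1$ of $C$, then row $i+1$ of $L$ is $(c_iX_i^{-1},0)$. Hence
$$\|L\|\le\sqrt\kappa\|C_L\|,\qquad \langle C,LY\rangle=\sum_ic_iX_i^{-1}Y_ic_i^\top\ge\gamma\|C_L\|^2.$$

Now split $Y^\top=\begin{pmatrix}R_1&E\\0&R_2\end{pmatrix}$ after any index. The matrix $R_1^\top E$ is an off-diagonal block of $YY^\top$, so its spectral norm is at most $(\kappa-\kappa^{-1})/2\le\kappa-1$. Thus $\|E\|_2\le\sqrt\kappa(\kappa-1)$. Applying the split after index $i$ to row $i$ gives
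$$\|\operatorname{up}(CY^\top)\|\le\sqrt\kappa\big(\|C_U\|+(\kappa-1)\|C\|\big).$$
Since $\langle C,L^\top Y\rangle=\langle\operatorname{up}(CY^\top),L^\top\rangle$, it follows that
$$\langle C,\Omega_BY\rangle\ge\gamma\|C_L\|^2-\kappa\|C_L\|\|C_U\|-\kappa(\kappa-1)\|C_L\|\|C\|.$$
The same bound holds for $\langle C,X\Omega_A\rangle$ with $C_L$ and $C_U$ exchanged. Adding them and using $\gamma\le\kappa$ gives $\mathcal Q(C)\ge(2+\gamma-\kappa-\sqrt2\kappa(\kappa-1))\|C\|^2$. Therefore
$$d_r(\kappa)\ge1+\cos\vartheta-5(\kappa-1).\tag{6}$$

**Step 4: a matching construction.** Let $\kappa=1+\lambda/\ln r$. On the unit disc, define
$$f(z)=\exp\Big(\frac{2\ln\kappa}{\pi}\arctan z\Big)=\sum_{j\ge0}f_jz^j.$$
Its coefficients are real and $f_0=1$. Since $|\operatorname{Re}\arctan z|<\pi/4$, both $|f|$ and $|1/f|$ are at most $\sqrt\kappa$.

Let $R$ be the $r\times r$ upper triangular Toeplitz matrix with entries $f_{k-j}$. It is a compression of the corresponding infinite Toeplitz operator, whose norm is $\sup|f|$. Its inverse arises in the same way from $1/f$. Hence $\|R^{\pm1}\|_2\le\sqrt\kappa$.

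For $\rho=r^{-1/r}$, the sequence $((i\rho)^j)_{j\ge0}$ is an eigenvector of the infinite operator with eigenvalue
$$f(i\rho)=e^{i\varphi},\qquad \varphi=\frac{\ln\kappa}{\pi}\ln\frac{1+\rho}{1-\rho}\longrightarrow\frac\lambda\pi\quad(r\to\infty).$$
Its tail after $r$ entries has relative norm $\rho^r=1/r$. The normalized truncation $v$ thus satisfies $Rv=e^{i\varphi}v+o(1)$. Also $\|R^\top-R^{-1}\|_2\to0$, so
$$\operatorname{Re}v^*R^{-1}R^\top v\to\cos(2\lambda/\pi),\qquad v^*(R+R^\top)v\to2\cos(\lambda/\pi).\tag{7}$$
Take $X=R$ and $Y=R^\top$. Applying the first side form to the real and imaginary parts of $v$ gives $\limsup d_r(\kappa)\le1+\cos(2\lambda/\pi)$.

Suppose now that $\lambda>\pi^2/2$. Apply the construction with a parameter $\lambda'\in(\pi^2/2,\min\{\lambda,\pi^2\})$. For large $r$, the matrix $R+R^\top$ has a negative eigenvalue by (7). It equals $2I$ at parameter zero, so it is singular at an intermediate parameter.

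The map $R\mapsto R+R^\top$ is a linear bijection from upper triangular to symmetric matrices. We can therefore perturb $R$ so that $\det(R+R^\top)<0$, while keeping its diagonal positive and its condition number below $\kappa$. Then $I+R^{-1}R^\top$ has negative determinant, and hence a negative real eigenvalue.

Choose $C=0$, $G_2=0$, and a nonzero $G_1$ whose rows are corresponding left eigenvectors. By (3), the gradient $G=G_1Q_A^\top$ has $\tilde G$ equal to a negative multiple of $G$. Together with (6) and (4), this proves part (b) and the first claim of (c).

**Step 5: reachability.** Both kinds of example have $X=Y^\top=R$. At any such state, a gradient $Q_BCQ_A^\top$ with symmetric $C$ preserves this relation. It replaces $R^\top R$ by $(R-\eta C)^\top(R-\eta C)$.

The linear map $C\mapsto R^\top C+CR$ is invertible on symmetric matrices, because $R$ has positive eigenvalues. By the inverse function theorem, one step can reach every sufficiently near Gram matrix. By compactness, finitely many steps follow the path $(R^\top R)^t$, $0\le t\le1$, starting from (2) with $\Sigma=2I$. The condition number never exceeds that of $R$. ∎

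## C Proof of Theorem 3.3

**Step 1: polar bases.** Scale the singular values into $[1,\kappa]$, with $\kappa\le5$. The Kantorovich inequality states that a positive definite operator $P$ with condition number at most $\kappa$ satisfies
$$\langle v,Pv\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}|v||Pv|.$$
Such an operator turns vectors by less than $\pi/4$. Any two of them thus satisfy $\langle Pv,P'v\rangle\ge0$, so both side forms are at least $|v|^2$.

Write $C=S+N$, with $S$ symmetric and $N$ skew-symmetric. On skew-symmetric matrices, $\mathcal J_X\Omega=(X\Omega+\Omega X)/2$ is self-adjoint with spectrum in $[1,\kappa]$, and $\Omega_B=\mathcal J_X^{-1}N$. Hence $\|\Omega_B\|\le\|N\|$ and
$$\langle N,\Omega_BY\rangle=\langle\mathcal J_YN,\mathcal J_X^{-1}N\rangle\ge0.$$
The symmetric part of $\Omega_BY$ is $(\Omega_BY-Y\Omega_B)/2$, whose norm is at most $\frac{\kappa-1}{2}\|N\|$. The same estimates apply to $X\Omega_A$. Thus
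$$\mathcal Q(C)\ge2\|C\|^2-(\kappa-1)\|S\|\|N\|\ge\tfrac{5-\kappa}{2}\|C\|^2,$$
which proves (a).

**Step 2: two families of factors.** Fix any basis rule and $\kappa>7+4\sqrt3$. For unit vectors $u,v\in\mathbb R^r$, choose factors with
$$B^\top B=uu^\top+\kappa^2(I-uu^\top),\qquad AA^\top=\kappa^2vv^\top+(I-vv^\top).$$
Approach each factor through points of differentiability along which its basis converges. The limits of $X$ and $Y$ satisfy
$$X^{-\top}=O_u\big(uu^\top+\kappa^{-1}(I-uu^\top)\big),\qquad Y=\kappa O_v'\big(gg^\top+\kappa^{-1}(I-gg^\top)\big).$$
Here $O_u,O'_v$ are orthogonal and $g=g(v)=O_v'^\top v$. Put $f(u)=O_uu$.

We will find $u,v$ and a unit vector $w$ with $\langle X^{-\top}w,Yw\rangle<-1$. This strict inequality passes to nearby points of differentiability. Formula (3), with only $G_1$ nonzero, then gives ascent. Running the argument with a slightly smaller $\kappa$ keeps these points within the required condition number.

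**Step 3: an unfavorable pair.** Let $c=1/\sqrt3$. For every small $\varepsilon>0$, there are $u,v$ with
$$|\langle f(u),v\rangle|\ge c-\varepsilon,\qquad |\langle u,g(v)\rangle|\le c+\varepsilon.\tag{8}$$
To see this, draw independent uniform unit vectors $u',v'$, and round them to points $u,v$ of a finite $\varepsilon/2$-net. Both $|\langle f(u),v'\rangle|$ and $|\langle u',g(v)\rangle|$ are distributed as the absolute value of a coordinate of a uniform unit vector. This distribution has positive density on $(0,1)$.

The events $|\langle f(u),v'\rangle|\ge c-\varepsilon/2$ and $|\langle u',g(v)\rangle|\le c+\varepsilon/2$ therefore have probabilities summing to more than one. Their intersection gives (8).

**Step 4: the ascent direction.** Put $\theta=\arccos c$. After changing the signs of $v$ and $g$ together if necessary, (8) gives $\angle(f,v)\le\theta+o(1)$ and $\angle(u,g)\ge\theta-o(1)$ as $\varepsilon\to0$.

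Let $w$ be the unit bisector of $u$ and $-g$. It makes an angle $\omega\le(\pi-\theta)/2+o(1)$ with each. The vectors $X^{-\top}w$ and $-Yw$ make the angle $\omega'=\arctan(\kappa^{-1}\tan\omega)$ with $f$ and $v$, respectively. The product of their lengths is $\kappa\cos^2\omega+\kappa^{-1}\sin^2\omega$. Thus
$$-\langle X^{-\top}w,Yw\rangle\ge(\kappa\cos^2\omega+\kappa^{-1}\sin^2\omega)\cos(\theta+2\omega')-o(1).$$
Both factors are positive and decreasing in $\omega$ over the relevant range. At $\omega=(\pi-\theta)/2$, their product equals
$$\frac{\kappa-\kappa^{-1}}{2\sqrt3}-\frac{\kappa+\kappa^{-1}}{6}-\frac23.$$
This expression increases with $\kappa$ and equals $1$ at $\kappa=7+4\sqrt3$. Taking $\varepsilon$ small proves (b). ∎

## D Proof of Theorem 3.5

We construct a trapping region for the small-step limit and then transfer it to discrete steps. Until Step 7, let $m=n=r=2$.

**Step 1: equations of motion.** Define
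$$\tau=\tfrac12(W_{11}+W_{22}),\qquad z=\tfrac12(W_{11}-W_{22},\,W_{12}+W_{21})^\top.$$
We use a loss $\mathcal L=\ell(\tau,z)+(W_{12}-W_{21})^2$. Its gradient is symmetric at symmetric $W$. The relations $A=B^\top$ and $Q_A=Q_B$ are therefore preserved, including between refreshes.

Let $Q_\phi$ be rotation by $\phi$, and write
$$B=Q_\phi R,\qquad R=\begin{pmatrix}p&x\\0&q\end{pmatrix},\qquad y=p-q.$$
Then $W=Q_\phi(R+R^\top)Q_\phi^\top$, so $\tau=p+q$ and $z=Q_{2\phi}(y,x)^\top$. We use $(\tau,z,\phi)$ as coordinates.

With $g=Q_{2\phi}^\top\nabla_z\ell$, the limiting flow $\dot B=-GQ_\phi$ reads
$$\dot R+\dot\phi\begin{pmatrix}0&-q\\p&x\end{pmatrix}=-\frac12\begin{pmatrix}\partial_\tau\ell+g_1&g_2\\g_2&\partial_\tau\ell-g_1\end{pmatrix}.$$
Comparing entries gives
$$\dot\phi=-\frac{g_2}{2p},\qquad \dot x=\tau\dot\phi,\qquad \dot\tau=-\partial_\tau\ell-x\dot\phi,\qquad \dot z=-K\nabla_z\ell,\tag{9}$$
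where
$$K=Q_{2\phi}\begin{pmatrix}1&-x/(2p)\\0&(3p-q)/(2p)\end{pmatrix}Q_{2\phi}^\top.$$

**Step 2: a planar oscillator.** Choose the base state $\phi=0$, $p=1$, $q=3-2\delta^2$, $x=6\delta$, and mark its values by a star. Take $\delta\in(0,1/10)$ so small that $(3+6\delta)/(1-6\delta)<\kappa_0$. Then $R_*+\lambda I$ has condition number below $\kappa_0$ for every $\lambda\ge0$, and $W_*$ is positive definite. Put $u=\tau-\tau_*$ and $w=z-z_*$.

We have $K_*=\begin{pmatrix}1&-3\delta\\0&\delta^2\end{pmatrix}$. The positive definite matrix $H=\begin{pmatrix}2\delta^2&\delta\\\delta&1\end{pmatrix}$ satisfies
$$\operatorname{tr}(K_*H)=0,\qquad w\wedge K_*Hw=\delta\big((\delta w_1+w_2)^2+w_2^2\big),$$
where $w\wedge v=w_1v_2-w_2v_1$.

Let $\chi$ be a smooth function equal to $-1$ near zero and to $1$ outside the unit disc. Set
$$F(w)=\tfrac12w^\top Hw+\tfrac\nu2\chi(w)|w|^2.$$
For small $\nu>0$, this function is strongly convex with bounded Hessian, and $w\wedge K_*\nabla F(w)$ is at least a positive multiple of $|w|^2$.

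The matrices $K_*(H\mp\nu I)$ have positive determinant and trace $\mp\nu(1+\delta^2)$. Thus $-K_*\nabla F$ is a linear source near zero and a linear sink outside the unit disc. Lyapunov's theorem supplies positive definite quadratic forms $E_-$ and $E_+$, scaled so that $\{E_-\le1\}\subset\{E_+<1\}$, with the following properties.

There is $c_1>0$ such that, for all $K$ near $K_*$ and all $\varepsilon>0$, the field $V=-K\nabla F_\varepsilon$, where $F_\varepsilon(w)=\varepsilon^2F(w/\varepsilon)$, satisfies
$$\begin{aligned}\nabla E_-\cdot V&\ge c_1E_-&&\text{on }\{E_-\le\varepsilon^2\},\\ \nabla E_+\cdot V&<0&&\text{on }\{E_+=\varepsilon^2\},\\ w\wedge V&\le-c_1|w|^2&&\text{everywhere}.\end{aligned}\tag{10}$$

**Step 3: the slow variable.** The remaining danger is that the basis drifts until $K$ is no longer near $K_*$. Define
$$\psi=\tau_*\phi-(x-x_*),\qquad\text{so that}\qquad \dot\psi=-u\dot\phi.$$
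At fixed $z$, we have $\partial_\phi\psi=\tau_*+2y$, which equals $2\delta^2>0$ at the base state. Hence $(u,w,\psi)$ are local coordinates, and $\phi=\phi(w,\psi)$. Implicit differentiation gives
$$a(\psi):=\partial_{w_1}\phi(0,\psi)=-\frac{\sin2\phi}{\tau_*+2y}.$$
For small $\psi\ne0$, its sign is opposite to that of $\psi$.

Fix a small compact coordinate box about the base state, with $\psi$-range $[-2\psi_1,2\psi_1]$. Choose it so that this sign property and (10) hold, and the condition number is below $\kappa_0$. From now on, $V(w,\psi)$ denotes the field with $K$ evaluated at $u=0$. Define
$$\Gamma=\tfrac12w_2\big(\phi(w,\psi)-\phi(0,\psi)\big),\qquad \Lambda=(w_2\nabla_w\phi-\nabla_w\Gamma)\cdot V.$$
Taylor expansion gives $\Lambda=-\frac12a(\psi)\,w\wedge V+O(|w|^3)$, uniformly in $\varepsilon$.

Fix $\varepsilon$ so small that the disc $\mathcal D=\{E_+\le\varepsilon^2\}$ lies inside the $w$-range of the box, and
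$$\pm\Lambda(w,\pm\psi_1)<0\quad\text{on the annulus }\ \mathcal A=\mathcal D\cap\{E_-\ge\varepsilon^2\}.\tag{11}$$

**Step 4: the loss.** Make the following choices in order.

1. Take $S>\max|x\,\nabla_w\phi\cdot V|$, the maximum being over $\mathcal D\times[-2\psi_1,2\psi_1]$.
2. Take $N>0$ with $N|\Lambda|>S|\nabla_w\phi\cdot V|$ on $\mathcal A\times\{\pm\psi_1\}$.
3. Take a smooth, compactly supported $h(w)$ that vanishes near zero and equals $w_2$ on $\mathcal A$.
4. Take a smooth, compactly supported $\rho(u)$ that equals $u$ near zero. Make $\sup|\rho|$ so small that $\nabla^2F_\varepsilon+N\rho\nabla^2h$ is uniformly positive definite.

For a large constant $M$, set
$$\ell=\tfrac M2u^2+F_\varepsilon(w)+N\rho(u)h(w).$$
The Hessian is bounded, and a Schur complement shows that it is uniformly positive definite for large $M$. The gradient vanishes at $u=0$, $w=0$. Thus $\mathcal L$ is smooth and strongly convex, with minimizer $W_*$.

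**Step 5: a trapping region.** Put $\xi=Mu+Nh(w)$ and $\Psi=\psi-(N/M)\Gamma$. Within the box, define
$$\mathcal T=\{w\in\mathcal D,\ |\xi|\le S,\ |\Psi|\le\psi_1\},\qquad \mathcal T_0=\mathcal T\cap\{w\in\mathcal A\}.$$
All implied constants in this step are independent of $M$. On $\mathcal T$, we have $u=O(1/M)$ and $\psi=\Psi+O(1/M)$. For large $M$, the set $\mathcal T$ is therefore interior to the box, and $\partial_\tau\ell=\xi$ there.

Using $|\nabla h|=O(|w|)$, equations (9) give, on $\mathcal T$,
$$\dot w=V+O(|w|/M),\qquad \dot\phi=\nabla_w\phi\cdot V+O(|w|/M),\qquad \dot\Psi=O(|w|/M),\tag{12}$$
$$\dot\xi=M\big(-\xi-x\,\nabla_w\phi\cdot V+O(1/M)\big).\tag{13}$$
On $\mathcal T_0$, we have $M\dot\psi=(Nw_2-\xi)\dot\phi$. Consequently,
$$M\dot\Psi=N\Lambda-\xi\,\nabla_w\phi\cdot V+O(1/M).\tag{14}$$

For large $M$, the flow points strictly inward on every face of $\mathcal T_0$. This follows from (10) and (12) on the two faces $E_\pm=\varepsilon^2$, from (13) on $|\xi|=S$, and from (11) and (14) on $|\Psi|=\psi_1$.

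Next, consider a trajectory in $\mathcal T$ with $0<E_-<\varepsilon^2$ and $|\Psi|<\psi_1/2$. By (13), it cannot leave through $|\xi|=S$. Until it reaches $\mathcal A$, it satisfies $\dot E_-\ge c_1E_-/2$. Hence $\int|w|\,dt=O(1)$ during this phase, and $\Psi$ changes by $O(1/M)$. For large $M$, every such trajectory enters the interior of $\mathcal T_0$. We now fix such an $M$.

**Step 6: reaching the region.** Start from (2) with $U=V=I$ and $\Sigma=\tau_0I$. Thus $\tau=\tau_0$, $z=0$ and $\phi=0$.

Choose a large $\tau_1$, independent of $\tau_0$. Whenever $\tau\ge\tau_1$ and $F_\varepsilon(w)\le F_\varepsilon(-z_*)$, we can ensure that $u$ is outside the support of $\rho$, the condition number is below $2$, and
$$\|K-I\|_2\le\tfrac12,\qquad p\ge\tau/4,\qquad -2M\tau\le\dot\tau\le-M\tau/2.$$

Until the time $T$ at which $\tau=\tau_1$, we then have $\frac{d}{dt}F_\varepsilon\le-\frac12|\nabla F_\varepsilon|^2$. It follows that
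$$|w(t)|\le c_2e^{-c_3t},\qquad |\dot\phi(t)|\le\frac{c_2e^{-c_3t}}{\max\{\tau_1,\tau_0e^{-2Mt}\}},$$
with positive constants independent of $\tau_0$. As $\tau_0\to\infty$, we have $T\to\infty$, and dominated convergence gives $\int_0^T|\dot\phi|\,dt\to0$. The state at time $T$ therefore tends to $(\tau,z,\phi)=(\tau_1,z_*,0)$.

The set $\{w=0\}$ is invariant, and on it $\dot\phi=0$ and $\dot u=-Mu$. The solution from the limiting state has $R=R_*+(u/2)I$ and converges to the base state, which is interior to $\mathcal T$.

By continuous dependence, for large $\tau_0$ our trajectory enters $\mathcal T$ with $E_-<\varepsilon^2$ and $|\Psi|<\psi_1/2$. Its condition number stays below $\kappa_0$. Since $w(0)=-z_*\ne0$, uniqueness of solutions gives $w\ne0$ at every finite time. By Step 5, the trajectory reaches the interior of $\mathcal T_0$.

**Step 7: larger dimensions.** Extend $W_*$ by setting $(W_*)_{ii}=\tau_*$ for $3\le i\le r$ and all other new entries to zero. Add
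$$\frac M4\sum_{(i,j)\notin\{1,2\}^2}\big(W_{ij}-(W_*)_{ij}\big)^2$$
to the loss. Initialize with coordinate bases and $\Sigma=\tau_0I_r$.

The factors remain block diagonal, padded with zeros. The leading block evolves as before, and the additional block is $bI_{r-2}$, where $\dot b=-M(b-\tau_*/2)$. The gradient is supported on the leading $r\times r$ block, so $\alpha=2$.

Before time $T$, we have $|\tau-2b|\le\int_0^T|x\dot\phi|\,dt=o(1)$, so the condition number remains below $3$. Along the limiting solution of Step 6, $b=(p+q)/2$ lies strictly between $p$ and $q$. The same holds for our trajectory if $\tau_0$ is large. Thereafter $b$ stays near $\tau_*/2$, which is strictly between $p$ and $q$ throughout a sufficiently small box. The extra block therefore does not violate the bound $\kappa_0$.

**Step 8: discrete steps.** Group the steps between consecutive refreshes, and let $\bar\eta\le k\eta_0$ be the sum of their step sizes. Uniformly on compact sets of states, one group changes the state by $\bar\eta$ times the vector field of the flow, plus $O(\bar\eta^2)$.

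For small $\eta_0$, the standard error bound for Euler's method shows that the iterates follow the compact arc of Step 6 until they enter $\mathcal T_0$. If the total step size is too small for entry, they remain near that arc forever.

The compact set $\mathcal T_0$ is defined by finitely many smooth inequalities, and the flow points strictly inward wherever one is active. For small $\eta_0$, every group of steps therefore maps $\mathcal T_0$ into itself. When $r>2$, each step also multiplies $b-\tau_*/2$ by $1-M\eta_t\in(0,1)$.

On both the arc and $\mathcal T_0$, the quantity $|w|$ is bounded away from zero and the condition number is strictly below $\kappa_0$. The factors and weights between refreshes differ from those at the last refresh by $O(k\eta_0)$, so these properties hold at every step. Strong convexity now gives $\mathcal L(W_t)-\mathcal L^*\ge c>0$ for all $t$. ∎
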